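# Sharp Average Dwell-Time Bounds for Switched Impulsive Systems with Nonlinear Lyapunov Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the nonlinear dwell-time criterion of Mancilla-Aguilar and Haimovich for uniform input-to-state stability (ISS) of switched impulsive systems extends to average dwell time. The criterion concerns $m$ modes, all stabilizing or all destabilizing, with mode-dependent flow rates and a common jump bound. Suppose that $m\ge2$ and that it certifies the same dwell time $\theta$ for every mode. For stabilizing time-invariant rates, the average dwell-time threshold that these hypotheses guarantee is exactly $3\theta/2$ if $m=2$ and $2\theta$ if $m\ge3$. For stabilizing time-varying rates it is $2\theta$. For destabilizing rates, the reverse average dwell-time threshold is $\theta/m$ in the time-invariant case and $\theta/(2m-1)$ in the time-varying case. Strictly on one side of each threshold we prove strong ISS in two measures. Strictly on the other side we construct scalar systems with nonzero periodic solutions. Except for destabilizing time-varying rates, we also obtain the exact thresholds for mode-dependent dwell times.

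## I. Introduction

A switched impulsive system flows according to one of several differential equations and, at prescribed instants, may change equation and reset its state. Lyapunov criteria for the ISS of such systems bound the effects of flows and jumps separately, and then restrict the jump times. A dwell-time condition restricts each interval between jumps. An average dwell-time condition [2], or a reverse one [3], restricts the number of jumps per unit time up to an additive constant, so that long and short intervals can compensate for each other.

When the Lyapunov rates are linear with constant coefficients, the two kinds of condition lead to the same threshold [2]–[4]. Criteria with nonlinear rates were first given under dwell-time conditions [5], [6]. For a single flow mode, Feketa and Bajcinca [8] obtained nonuniform stability under average-type conditions. Mancilla-Aguilar, Haimovich and Feketa [9] then proved uniform strong ISS, again with no change in the threshold.

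For several modes, Liu, Liu and Xie [7] gave a nonlinear dwell-time criterion that tests each mode separately against a common jump bound. It was generalized and strengthened in [1, Theorem 5.2]. The average dwell-time results for nonlinear rates that we know of do not have this mode-by-mode form:

- The results of [9], [10] use one rate for all stabilizing modes. If [1] certifies dwell time $\theta$ for $m$ stabilizing time-invariant rates, then applying [9] to their minimum gives the bound $m\theta$. For destabilizing rates, passing to the maximum gives no bound in terms of $m$ and $\theta$.
- Ahmed, Bachmann and Trenn [11] allow mode-dependent rates, and also mix stabilizing and destabilizing modes. Their conditions (10)–(11) bound differences between primitives of the reciprocal rates of different modes. These differences can be unbounded under the hypotheses of [1].

In this paper we show that, with two or more modes, the criterion of [1] becomes false if dwell time is replaced by average dwell time, and we find the exact correction. Theorem 3.1 gives new sufficient conditions with no additional hypothesis on the Lyapunov functions. For stabilizing modes, it replaces the factor $m$ by a factor of at most $2$. Theorem 3.2 shows that none of its four thresholds can be improved. In particular, for destabilizing modes the loss grows linearly with $m$. Corollary 3.3 shows that the thresholds for stabilizing modes remain optimal for planar switched systems without state jumps.

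Section II describes the systems and the hypotheses, and Section III states the results. Section IV constructs the counterexamples. The proof of sufficiency is in Section V, and Section VI concludes.

**Notation.** The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. We write $\mathcal P$ for the continuous functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish exactly at zero. The length of an interval $I$ is $|I|$, and $\#A$ is the cardinality of $A$. The upper right Dini derivative of $v$ along $f$ is $D_f^+v$.

## II. Stability of Switched Impulsive Systems

### A. Systems and stability definitions

Consider flow maps $f_1,\dots,f_m$, with $m\ge2$, and a family of jump maps $g_j$. An impulsive and switching sequence $\sigma$ consists of a locally finite set $\gamma_\sigma\subset(0,\infty)$ of impulse times and right-continuous index functions $\sigma_1,\sigma_2$ that are constant between impulse times. It defines the system
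$$
\begin{aligned}
\dot x(t)&=f_{\sigma_1(t)}(t,x(t),u(t)), && t\notin\gamma_\sigma,\\
x(t)&=x(t^-)+g_{\sigma_2(t)}(t,x(t^-),u(t)), && t\in\gamma_\sigma .
\end{aligned}\tag{1}
$$
As in [1], inputs are measurable and locally essentially bounded, and the flow maps satisfy the Carathéodory conditions for each input. Solutions are right-continuous and do not jump at the initial time. Put $n^\sigma_{(s,t]}=\#(\gamma_\sigma\cap(s,t])$. Let $\|u\|_\sigma$ be the larger of the essential supremum of $|u|$ and its supremum over $\gamma_\sigma$.

Let $h^o,h:\mathbb R_{\ge0}\times\mathbb R^n\to\mathbb R_{\ge0}$. System (1) is *strongly $(h^o,h)$-ISS* over a class $\mathcal{SW}$ of sequences if there are $\beta\in\mathcal{KL}$ and $\kappa\in\mathcal K_\infty$ such that
$$
h(t,x(t))\le\beta\big(h^o(t_0,x(t_0)),\,t-t_0+n^\sigma_{(t_0,t]}\big)+\kappa(\|u\|_\sigma)
$$
along every solution, for all $\sigma\in\mathcal{SW}$, initial times $t_0\ge0$ and inputs $u$. Deleting $n^\sigma_{(t_0,t]}$ gives the *weak* property. We omit $(h^o,h)$ when both equal $|x|$.

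For $N_0\in\mathbb N$ and $\tau_D>0$, the average and reverse average dwell-time classes are
$$
\begin{aligned}
\mathcal S_{\rm adt}[N_0,\tau_D]&=\{\sigma: n^\sigma_{(s,t]}\le (t-s)/\tau_D+N_0\ \text{ for all }0\le s<t\},\\
\mathcal S_{\rm radt}[N_0,\tau_D]&=\{\sigma: n^\sigma_{(s,t]}\ge (t-s)/\tau_D-N_0\ \text{ for all }0\le s<t\}.
\end{aligned}
$$

### B. The dwell-time criterion

There are two cases: stabilizing flows (S) and destabilizing flows (U). Throughout, upper signs refer to (S) and lower signs to (U).

**Assumption 1.** There are locally Lipschitz functions $v_1,\dots,v_m$, functions $a_1,a_2,\chi,\pi\in\mathcal K_\infty$ and $\varphi_i,\alpha\in\mathcal P$, and locally integrable functions $p_i\ge0$ such that, for all indices $i,k,j$, times $t$, states $\xi$ and input values $u$:

1. $a_1(h(t,\xi))\le v_i(t,\xi)\le a_2(h^o(t,\xi))$;
2. $D^+_{f_i}v_i(t,\xi,u)\le\mp p_i(t)\varphi_i(v_i(t,\xi))$ if $v_i(t,\xi)\ge\chi(|u|)$;
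3. $v_i(t,\xi+g_j(t,\xi,u))\le\alpha(v_k(t,\xi))$ if $v_k(t,\xi)\ge\chi(|u|)$;
4. $v_i(t,\xi+g_j(t,\xi,u))\le\pi(|u|)$ if $v_k(t,\xi)\le\chi(|u|)$.

In addition, there are numbers $\theta_i>0$ such that, for every $i$,
$$
\max\Big\{0,\ \sup_{a>0}\int_a^{\alpha(a)}\frac{ds}{\varphi_i(s)}\Big\}<\inf_{t\ge0}\int_t^{t+\theta_i}p_i(s)\,ds \tag{S}
$$
or, respectively,
$$
\inf_{a>0}\int_{\alpha(a)}^a\frac{ds}{\varphi_i(s)}>\sup_{t\ge0}\int_t^{t+\theta_i}p_i(s)\,ds,\qquad \int_1^\infty\frac{ds}{\varphi_i(s)}=\infty. \tag{U}
$$

These are the Lyapunov hypotheses of [1, Theorem 5.2]. That theorem gives strong $(h^o,h)$-ISS when each flow interval in mode $i$ lasts at least $\theta_i$ in case (S), or at most $\theta_i$ in case (U).

We number the modes so that $\theta_1\ge\dots\ge\theta_m$, and we put $\theta_3=0$ if $m=2$.

We use two results from [1].

**Comparison principle** [1, Theorem 3.1 and Remark 5]. Under items 1–4, consider the nonnegative solutions, locally absolutely continuous between impulses, of
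$$
\dot z\le\mp p_{\sigma_1(t)}(t)\,\varphi_{\sigma_1(t)}(z)\quad\text{a.e.},\qquad z(t)\le\alpha(z(t^-))\quad(t\in\gamma_\sigma). \tag{2}
$$
Suppose that one $\beta\in\mathcal{KL}$ gives $z(t)\le\beta(z(t_0),t-t_0+n^\sigma_{(t_0,t]})$ for all these solutions and all $\sigma\in\mathcal{SW}$. Then (1) is strongly $(h^o,h)$-ISS over $\mathcal{SW}$.

**Majorization** [1, Lemma 6.2]. If (S) or (U) holds for a mode $i$, then it also holds for that mode with $\alpha$ replaced by some $\alpha_i\in\mathcal K_\infty$ with $\alpha_i\ge\alpha$.

## III. Main Results

Define $\tau^*$ as follows.

| Case | Hypotheses | $\tau^*$ | Value when all $\theta_i=\theta$ |
|---|---|---|---|
| a) | (S), constant $p_i$ | $\theta_1+\frac12(\theta_2+\theta_3)$ | $3\theta/2$ if $m=2$; $2\theta$ if $m\ge3$ |
| b) | (S) | $\theta_1+\frac12(\theta_1+\theta_2)$ | $2\theta$ |
| c) | (U), constant $p_i$ | $\theta_m/m$ | $\theta/m$ |
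| d) | (U), all $\theta_i=\theta$ | $\theta/(2m-1)$ | $\theta/(2m-1)$ |

**Theorem 3.1.** Let Assumption 1 hold and let $N_0\in\mathbb N$.

- In cases a) and b), system (1) is strongly $(h^o,h)$-ISS over $\mathcal S_{\rm adt}[N_0,\tau_D]$ for every $\tau_D>\tau^*$.
- In cases c) and d), it is strongly $(h^o,h)$-ISS over $\mathcal S_{\rm radt}[N_0,\tau_D]$ for every $0<\tau_D<\tau^*$.

The proof is given in Section V.

**Theorem 3.2.** Fix one of the four cases, $m\ge2$ and $\theta_1\ge\dots\ge\theta_m>0$, all equal in case d). Let $0<\tau_D<\tau^*$ in cases a), b), and let $\tau_D>\tau^*$ in cases c), d).

Then there is a scalar system without inputs that satisfies Assumption 1 and the hypotheses of that case, with $v_i=h^o=h=|x|$, and has a nonzero periodic solution under a periodic sequence $\sigma$. For some $N_0$, this sequence belongs to $\mathcal S_{\rm adt}[N_0,\tau_D]$ in cases a), b), and to $\mathcal S_{\rm radt}[N_0,\tau_D]$ in cases c), d). In particular, the system is not weakly ISS over that class.

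The flow maps are globally Lipschitz in $x$, and time-invariant in cases a) and c). Every jump is $x\mapsto2^{\pm1}x$.

**Corollary 3.3.** In cases a) and b), for every $0<\tau_D<\tau^*$ there is also such a counterexample in $\mathbb R^2$ with no state jumps, with $h^o=h=|x|$ and with Lyapunov functions satisfying $|x|\le v_i(x)\le2|x|$.

Both statements are proved in Section IV.

*Remark 1.* The loss appears already for small $N_0$. The examples have $N_0=2$ in case a) with two modes, and $N_0=m$ in case c). In the former, with $\theta_1=\theta_2=\theta$, flow intervals of lengths close to $\theta$ and $2\theta$ alternate. An arbitrarily small violation of the dwell time in one mode is therefore not repaired by almost doubling it in the other.

## IV. Sharpness of the Bounds

### A. Periodic solutions from closed walks

Let each $\rho_i:\mathbb R\to(0,\infty)$ be smooth, and either periodic or constant outside a bounded interval. Put $\varphi_i(r)=r\ln2/\rho_i(\log_2r)$ and $\varphi_i(0)=0$. Consider the system with modes and jumps
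$$
\dot x=\mp p_i(t)\,\varphi_i(|x|)\operatorname{sign}x,\qquad x(t)=2^{\pm1}x(t^-). \tag{3}
$$
Our $p_i$ will be bounded, so the flow maps are globally Lipschitz in $x$. Items 1–4 of Assumption 1 hold with $v_i=|x|$, $\alpha(r)=2^{\pm1}r$, $\chi(r)=r$ and $\pi(r)=2r$. Also $\int_1^\infty ds/\varphi_i(s)=\infty$. The integrals between $a$ and $\alpha(a)$ in (S) and (U) are the integrals of $\rho_i$ over intervals of length one.

In the coordinate $\log_2x$, each jump adds $\pm1$. Choose levels $y_0,\dots,y_N=y_0$ and modes $i_1,\dots,i_N$. In *step* $k$, the state is to flow in mode $i_k$ from $y_{k-1}\pm1$ to $y_k$, downwards in (S) and upwards in (U). Let $I_k$ be the interval between these two levels. The motion occurs provided that
$$
\int_{\text{step }k}p_{i_k}(t)\,dt=\int_{I_k}\rho_{i_k}(y)\,dy. \tag{4}
$$

Suppose that the steps have positive durations with sum $T$, and that the $p_i$ are $T$-periodic. Repeating the steps gives a nonzero periodic solution, and
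$$
\big|n^\sigma_{(s,t]}-(t-s)N/T\big|\le N .
$$
Thus $\sigma\in\mathcal S_{\rm adt}[N,\tau_D]$ if $\tau_D\le T/N$, and $\sigma\in\mathcal S_{\rm radt}[N,\tau_D]$ if $\tau_D\ge T/N$. It remains to satisfy (4) and (S) or (U) with $T/N$ arbitrarily close to $\tau^*$.

### B. Proof of Theorem 3.2

Let $0<\eta<1/2$.

*Case a).* Take $p_i=1/\theta_i$. Let $R=1$ if $m=2$, and let $R\ge2$ be even otherwise. Put
$$
\delta=\frac1{2R},\qquad y_k=k(1-\delta)\quad(0\le k\le R),\qquad y_{R+1}=0 .
$$
The first $R$ steps use modes $2,3,2,3,\dots$, and the last uses mode 1. Then $I_k=[y_k,y_k+\delta]$ for $k\le R$, and $I_{R+1}=[0,R+\frac12]$.

For $k\le R$, mark the midpoint of $I_k$ for mode $i_k$. For mode 1, mark $R+1$ interior points of $I_{R+1}$ that are more than one apart. For every mode, the marked points are then more than one apart.

Let $\rho_i$ be the constant $\eta$ plus a smooth nonnegative bump of integral $1-2\eta$ at each point marked for mode $i$. Make the bumps so narrow that each lies in its interval $I_k$ and no unit interval meets two bumps of one mode. Every integral of $\rho_i$ over a unit interval is at most $1-\eta$, so (S) holds.

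Define the durations by (4). Then
$$
\frac TN\ge(1-2\eta)\Big(\theta_1+\frac{\theta_2}2\Big)\quad(m=2),\qquad
\frac TN\ge(1-2\eta)\Big(\theta_1+\frac R{R+1}\,\frac{\theta_2+\theta_3}2\Big)\quad(m\ge3).
$$
These bounds exceed $\tau_D$ for small $\eta$ and, if $m\ge3$, large $R$.

*Case b).* Take $\rho_i\equiv1-\eta$ and $R$ odd. Let $y_k=k$ for $k\le R$ and $y_{R+1}=0$. Define the steps and the $T$-periodic functions $p_i$ as follows.

- The first $R$ steps use modes $2,1,2,\dots,2$. Such a step in mode $i$ lasts $(1-\eta)\theta_i$, and $p_i=0$ during it.
- The last step uses mode 1, lasts $(1-\eta)(R+1)\theta_1$, and has $p_1=1/\theta_1$.
- Whenever mode $i$ is inactive, $p_i=2/(\eta\theta_m)$.

Then (4) holds. Consider a time interval of length $\theta_i$. If it meets no step on which $p_i=0$, then $p_i\ge1/\theta_i$ throughout it. Otherwise, it extends beyond such a step by at least $\eta\theta_i/2$ on one side. The adjacent step has another mode and lasts at least $(1-\eta)\theta_m$. Hence mode $i$ is inactive on a part of the interval of length at least $\eta\theta_m/2$.

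In both situations the integral of $p_i$ is at least $1>1-\eta$, so (S) holds. As $R\to\infty$, the ratio $T/N$ tends to $(1-\eta)\tau^*$.

*Case c).* Take $p_i=1/\theta_i$, $y_k=-k\eta$ for $k<m$, and $y_m=0$. Step $k$ uses mode $k$.

For $k<m$ we have $|I_k|=1-\eta$. We can therefore choose a 1-periodic $\rho_k$ with integral $2$ over a period and integral $\eta$ over $I_k$. Take $\rho_m\equiv1+\eta$. Then (U) holds, $N=m$, and (4) gives
$$
T=\eta\sum_{k<m}\theta_k+\theta_m(1+\eta)\big(1+(m-1)\eta\big).
$$
This tends to $\theta_m$ as $\eta\to0$.

*Case d).* Let $R\ge2$ and $\delta=1/(R(m-1))$. Choose $\rho_i$ to be 1-periodic with integral one over a period, of which at most $1/(2R)$ lies outside
$$
J_i=[-i/m,\,-(i-1)/m]+\mathbb Z .
$$

The walk starts at $y_0=0$ with $R$ rounds. Round $r$ begins with a step that raises the level $y_k$ by $1-\delta$, in mode 1 for odd $r$ and in mode 2 for even $r$. It continues with one step in each of the modes $3,\dots,m$, each lowering the level by $\delta$. After these rounds the level is $R-1$. A final descent returns to zero in $m(R-1)$ steps, which use the modes $1,\dots,m$ cyclically and each lower the level by $1/m$.

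Call the right side of (4) the effort of the step. Put $M=1-\frac\delta2\min_{i,y}\rho_i(y)$, so that $\frac12\le M<1$.

- A raising step has $|I_k|=2-\delta$, so its effort is at most $2M$.
- Any other step of a round has $|I_k|=1-\delta$, so its effort is at most $M$.
- In the final descent, $I_k$ has length $1-1/m$ and avoids the interior of $J_{i_k}$. The total effort of each mode in that descent is at most $1/2\le M$.

Take $T=(R+2)(\theta+\eta)$ and the time slots
$$
B_r=[\,r(\theta+\eta),\ r(\theta+\eta)+\eta\,],\qquad 0\le r\le R+1 .
$$
Assign half the effort of the raising step of round $r$ to $B_{r-1}$ and half to $B_r$. Assign the other efforts of that round to $B_r$, and those of the final descent to $B_{R+1}$.

Divide each slot into subintervals, one for each piece of effort assigned to it, in the order of the steps. On each subinterval, give the relevant $p_i$ the constant value that delivers that piece. Set $p_i=0$ elsewhere and extend it periodically. Each step starts with its first piece and lasts until the next step starts. Then (4) holds.

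Each $p_i$ has integral at most $M$ over each slot, and a time interval of length $\theta$ meets the interior of at most one slot. Hence (U) holds. Finally,
$$
\frac TN=\frac{(R+2)(\theta+\eta)}{R(m-1)+m(R-1)}\longrightarrow\frac{\theta}{2m-1}\qquad(R\to\infty,\ \eta\to0).\qquad\blacksquare
$$

### C. Proof of Corollary 3.3

In the examples for a) and b), cyclically consecutive steps have different modes. There are therefore smooth $T$-periodic functions $b_i:\mathbb R\to[0,1]$ that equal one at the start and zero at the end of every step in mode $i$.

Use polar coordinates $(r,\vartheta)$, with the angle scaled to have period $T$. Put $v_i=r\,2^{b_i(\vartheta)}$ and define mode $i$ by
$$
\dot\vartheta=1,\qquad \dot r=-r\ln2\,\Big(\frac{p_i(t)}{\rho_i(\log_2v_i)}+b_i'(\vartheta)\Big).
$$
Extended by zero at the origin, $v_i$ and this vector field are globally Lipschitz in the state. In mode $i$ we have $\dot v_i=-p_i(t)\varphi_i(v_i)$. Moreover, $v_i\le2v_k$ for all $i,k$. Assumption 1 thus holds with zero jump maps and the same rates as before.

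On solutions with $\vartheta(t)=t$, the active Lyapunov function doubles at each switch. For a suitable $r(0)$ it equals the periodic solution of (3). The planar solution is then periodic and nonzero. $\blacksquare$

## V. Remaining Proofs

We show that a solution of (2) must lose height if it has too few impulses in case (S), or too many in case (U).

### A. Reduction to walks

By majorization, we may replace $\alpha$ by $\min_i\alpha_i\in\mathcal K_\infty$. In case (U), necessarily $\alpha(r)<r$ for $r>0$.

In case (S), we may also assume that $\alpha(r)>r$ for $r>0$. Indeed,
$$
H(r)=\int_1^r\frac{ds}{\min\{s,\varphi_1(s),\dots,\varphi_m(s)\}}
$$
is an increasing homeomorphism of $(0,\infty)$ onto $\mathbb R$. Replacing $\alpha(r)$ by $H^{-1}\big(H(\max\{\alpha(r),r\})+\varepsilon\big)$ raises the left side of (S) by at most $\varepsilon$, which is harmless for small $\varepsilon>0$.

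There is now an increasing homeomorphism $L:(0,\infty)\to\mathbb R$ that solves Abel's equation $L(\alpha(r))=L(r)\pm1$. To obtain it, define $L$ affinely between $1$ and $\alpha(1)$, with $L(1)=0$ and $L(\alpha(1))=\pm1$, and extend it by the equation.

Choose $M_i>0$ strictly between the two sides of the inequality in (S) or (U). Put $q_i=p_i/M_i$, and let $\mu_i$ be the image under $L$ of the measure $ds/(M_i\varphi_i(s))$. For all $y\in\mathbb R$ and $t\ge0$,
$$
\text{(S): }\ \mu_i([y,y+1])<1<\int_t^{t+\theta_i}q_i,\qquad\quad
\text{(U): }\ \int_t^{t+\theta_i}q_i<1<\mu_i([y,y+1]). \tag{5}
$$

A solution of (2) cannot leave zero. This is clear at jumps and in case (S). In case (U), leaving zero by flow would require $\int_0^1ds/\varphi_i(s)<\infty$, whereas (5) gives $\mu_i((-\infty,0])=\infty$.

Fix a solution and $t\ge t_0$ with $z(t)>0$. Then $z$ and its left limits are positive up to time $t$. Put $T=t-t_0$ and $N=n^\sigma_{(t_0,t]}+1$. The impulses divide $[t_0,t]$ into $N$ steps, the last possibly of zero duration. Step $k$ has mode $i_k$, duration $\ell_k$ and effort $e_k=\int_{\text{step }k}q_{i_k}$.

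Let $y_k$ be the value of $L(z)$ at the end of step $k$, before the next jump. Thus $y_N=L(z(t))$. Put $y_0=L(z(t_0))\mp1$. At the start of step $k$, $L(z)$ is at most $y_{k-1}\pm1$. Integrating (2) gives
$$
\begin{aligned}
\text{(S):}\quad &y_k\le y_{k-1}+1\ \text{ and }\ e_k\le\mu_{i_k}(I_k), && I_k=[y_k,\,y_{k-1}+1],\\
\text{(U):}\quad &e_k\ge\mu_{i_k}(I_k), && I_k=[y_{k-1}-1,\,y_k).
\end{aligned}\tag{6}
$$
In case (U), $I_k$ may be empty. In that case, put $\nu_k=\lfloor\ell_k/\theta_{i_k}\rfloor$. Then (5) and (6) give
$$
\mu_{i_k}(I_k)\le e_k<\nu_k+1,\qquad\text{and hence}\qquad y_k<y_{k-1}+\nu_k. \tag{7}
$$

**Lemma 5.1.** Let $D\ge0$ be an integer with $y_N\ge y_0-D$. Then
$$
T\le\tau^*(N+D+1)\quad\text{in cases a), b)},\qquad
N\le\frac T{\tau^*}+(m+1)(D+1)\quad\text{in cases c), d)}.
$$

To prove the lemma, we replace the measures by point sets, using the classical device of systematic sampling [12]. Let $F_i$ be a primitive of $\mu_i$; it is continuous and strictly increasing. For $\omega\in[0,1)$, put
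$$
S_i=\{y: F_i(y)\in\omega+\mathbb Z\}.
$$
These sets are locally finite, and every bounded interval $I$ satisfies
$$
\int_0^1\#(S_i\cap I)\,d\omega=\mu_i(I). \tag{8}
$$
By (5), distinct points of $S_i$ are more than one apart in case (S). In case (U), $S_i$ meets every open interval of length one.

### B. Proof of Lemma 5.1 for stabilizing flows

We say that step $k$ *collects* the points of $S_{i_k}\cap I_k$, in decreasing order. If a point $b$ is collected $d$ steps after a point $a$, then (6) gives $b\le a+d$.

*Case a).* Append $D$ steps of zero effort, each raising the level by one. Then lower the last level to $y_0$, which only enlarges the last interval. We obtain a closed walk with $N'=N+D$ steps.

Let $E_i=\sum_{k:\,i_k=i}\mu_i(I_k)$. Since $q_i$ is a constant greater than $1/\theta_i$, we have $T\le\sum_i\theta_iE_i$. We claim that
$$
E_1\le N',\qquad E_1+E_2\le\tfrac32N',\qquad \sum_iE_i\le2N'. \tag{9}
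$$

Because the walk is closed,
$$
E_1\le\sum_k\big[F_1(y_{k-1}+1)-F_1(y_k)\big]=\sum_k\big[F_1(y_k+1)-F_1(y_k)\big]\le N'.
$$
The third inequality follows from $\sum_k|I_k|=N'$ and $\mu_i(I_k)\le|I_k|+1$.

For the second, fix $\omega$. Order the disjoint union of $S_1$ and $S_2$ by position, breaking ties arbitrarily. Define $W$ on this ordered set so that it increases by $1$ between neighbours from the same set, and by $1/2$ between neighbours from different sets.

If $W(b)-W(a)\ge1$, then the points from $a$ to $b$ include two from the same set, so $b-a>1$. Also, starting from any point, the first increase of $W$ that is at least $1$ is at most $3/2$. Applying these facts repeatedly shows that, for each integer $d\ge1$, the inequality $W(b)-W(a)\ge\frac32(d-1)+1$ implies $b-a>d$. Differences of $W$ are multiples of $1/2$, and therefore
$$
b\le a+d\quad\Longrightarrow\quad 1+W(b)-W(a)\le\tfrac32d. \tag{10}
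$$

List cyclically, with repetitions and in order of collection, the points collected in modes 1 and 2. Suppose that $b$ follows $a$ in the list and is collected $d$ steps later. The conclusion of (10) holds if $d\ge1$. It also holds if $d=0$, since $b$ is then a lower point of the same set and $W(b)\le W(a)-1$.

Summing around the list shows that it has at most $3N'/2$ entries. Averaging by (8) completes the proof of (9). Consequently,
$$
T\le(\theta_1-\theta_2)E_1+(\theta_2-\theta_3)(E_1+E_2)+\theta_3\sum_iE_i\le\tau^*N'.
$$

*Case b).* Divide the original walk into blocks, that is, maximal runs of steps in one mode. Consider a block in mode $i$ with $j$ steps and duration $\ell$. Let $\Lambda$ be the sum of the lengths of its intervals $I_k$, and put $\nu=\lfloor\ell/\theta_i\rfloor$. We claim that
$$
\nu\le\Lambda+\frac{j-1}2. \tag{11}
$$

We may assume $\nu\ge1$. By (5), the total effort of the block exceeds $\nu$. By (6) and (8), there is an $\omega$ for which the block collects at least $\nu+1$ points, counted with repetitions.

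Let $a,b$ be successively collected points, $d$ steps apart. The parts of the intervals $I_k$ traversed between them have total length $a+d-b\ge0$. If $d=0$, this length exceeds one. If $d=1$, the separation of $S_i$ forces $b\le a$, so the length is at least one. Hence, for every $d\ge0$,
$$
(a+d-b)+d/2\ge1 .
$$
Summing over $\nu$ successive pairs proves (11).

It follows that $\ell\le\theta_i(\nu+1)\le\theta_1\Lambda+\theta_1(j-1)/2+\theta_i$. Suppose that there are $B$ blocks. Adjacent blocks have different modes, so their terms $\theta_i$ add up to at most $(\theta_1+\theta_2)(B+1)/2$. Moreover, $\sum_k|I_k|=N+y_0-y_N\le N+D$. Thus
$$
T\le\theta_1(N+D)+\frac{\theta_1}2(N-B)+\frac{\theta_1+\theta_2}2(B+1)\le\tau^*(N+D+1).\qquad\blacksquare
$$

### C. Proof of Lemma 5.1 for destabilizing flows

Fix $\omega$ and put $c_k=\#(S_{i_k}\cap I_k)$. We measure height along the slowest descent that can be made by steps with $c_k=0$. Define
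$$
Q_i(y)=\min\big(S_i\cap[y-1,\infty)\big),\qquad Q=\max_iQ_i .
$$
These maps are nondecreasing and take $y$ into $[y-1,y)$. Let
$$
w_0=\max_ky_k,\qquad w_r=Q(w_{r-1}),\qquad C=\{w_r:r\ge1\}.
$$
Label each $w_r\in C$ by a mode $i$ for which $w_r=Q_i(w_{r-1})$. A point with label $i$ belongs to $S_i$.

If $s<s'$ and $w_s,w_{s'}$ have the same label, then the definition of $Q_i$ gives $w_{s'}<w_{s-1}-1$. Hence
$$
\text{for every }r\ge0,\text{ the points of }C\cap[w_r-1,w_r)\text{ have distinct labels.} \tag{12}
$$
In particular, $w_r\to-\infty$. We need two consequences of (12).

**Claim 1.** An interval $[y-1,y)$ contains at most $m+1$ points of $C$. If it contains $m+1$, the lowest $m$ carry all the labels.

*Proof.* Apply (12) to the highest of these points. $\circ$

**Claim 2.** If $a\in S_i$, then $\#(C\cap[a,y))\le m\,\#(S_i\cap[a,y))$ for every $y$.

*Proof.* It suffices to show that an interval $J$ disjoint from $S_i$ contains at most $m-1$ points of $C$. Let $w_r$ be the highest of them. The point $Q_i(w_{r-1})$ belongs to $S_i\cap[w_{r-1}-1,w_r]$, so it lies below $J$. Thus $C\cap J\subset[w_{r-1}-1,w_{r-1})$. By (12), the labels in $C\cap J$ are distinct, and none of them is $i$. $\circ$

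Define
$$
\Phi(y)=-\#\big(C\cap[y,\infty)\big),\qquad G_k=1+\Phi(y_k)-\Phi(y_{k-1}).
$$
The function $\Phi$ is nondecreasing, and $\Phi(y')-\Phi(y)=\#(C\cap[y,y'))$ for $y\le y'$.

If $w_{r+1}<y\le w_r$, then $Q_i(y)\le w_{r+1}$, so $\Phi(Q_i(y))\le\Phi(y)-1$. By Claim 2,
$$
G_k\le\Phi(y_k)-\Phi\big(Q_{i_k}(y_{k-1})\big)\le m\,c_k. \tag{13}
$$
By Claim 1 and $y_N\ge y_0-D$,
$$
\sum_kG_k\ge N-(m+1)D. \tag{14}
$$

*Case c).* Here $e_k\le\ell_k/\theta_m$. Combining (13) and (14) and averaging over $\omega$ gives
$$
N-(m+1)D\le m\sum_ke_k\le mT/\theta_m .
$$

*Case d).* Call step $k$ *short* if $\nu_k=0$ and *long* otherwise. By (7), $c_k\le\nu_k+1$, and short steps lower the level. Put
$$
A_k=\begin{cases}c_k,&k\text{ short},\\ c_k+(m-1)(2\nu_k-1),&k\text{ long}.\end{cases}
$$

A short step has $G_k\le\min\{1,mc_k\}\le A_k$. A long step with $c_k\le2\nu_k-1$ has $G_k\le A_k$ by (13). The only other possibility is $\nu_k=1$ and $c_k=2$. Then $A_k=m+1$, while (7) and Claim 1 give $G_k\le m+2$. Call such a step *exceptional* if $G_k=m+2$. Thus $G_k=A_k+1$ for exceptional steps, and $G_k\le A_k$ for all others.

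**Claim 3.** Let $k$ be exceptional and let $k'$ be the next long step. If all modes occur among the steps $k,\dots,k'$, then $G_l\le A_l-1$ for some $l$ with $k<l\le k'$.

*Proof.* The interval $[y_{k-1},y_k)\subset[y_k-1,y_k)$ contains points $x_0<\dots<x_m$ of $C$. By Claim 1, the label $j$ of $x_m$ also occurs among $x_0,\dots,x_{m-1}$. So $S_j$ has two points in $[y_{k-1},y_k)$. It also has one in $(y_{k-1}-1,y_{k-1})$. Since $c_k=2$, we have $j\ne i_k$.

There is therefore a first $l\in(k,k']$ such that $i_l=j$ or $y_l\le x_m$. The steps strictly between $k$ and $l$ are short, so $x_m<y_{l-1}\le y_k$. In particular, $y_{l-1}-1<x_0$. There are three possibilities.

- If $y_l\le x_{m-1}$, then $G_l\le-1\le A_l-1$.
- If $x_{m-1}<y_l\le x_m$, then $G_l\le0$. The interval $I_l$ contains $x_0,\dots,x_{m-1}$, which carry all the labels. Hence $A_l\ge c_l\ge1$.
- If $y_l>x_m$, then $i_l=j$ and $c_l\ge2$, so $l$ is long. At most $c_l-1$ points of $S_j$ lie in $[x_m,y_l)$. By Claim 2,
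$$
G_l\le\Phi(y_l)-\Phi(x_m)\le m(c_l-1)\le c_l-1+(m-1)\nu_l\le A_l-1.\qquad\circ
$$

Let $Z_j$ be the number of pairs $k<k'$ of successive long steps for which mode $j$ does not occur among $k,\dots,k'$. Put $Z=\sum_jZ_j$; this number does not depend on $\omega$. The ranges $(k,k']$ are disjoint, and only the last long step has no successor. Claim 3 therefore gives $\sum_kG_k\le\sum_kA_k+Z+1$. Using (14) and averaging, we obtain
$$
N-(m+1)D\le\sum_ke_k+(m-1)\sum_{k\text{ long}}(2\nu_k-1)+Z+1. \tag{15}
$$

Next we show that the absences counted by $Z$ reduce the total effort. Fix $j$, and consider the maximal runs of steps without mode $j$ that contain a long step. Their number is
$$
R_j=\#\{k\text{ long}: i_k\ne j\}-Z_j .
$$
Removing these runs from $[t_0,t]$ leaves at most $R_j+1$ intervals. They contain all the steps in mode $j$, and their total length is at most $T-\theta\sum_{k\text{ long},\,i_k\ne j}\nu_k$. By (5), the integral of $q_j$ over an interval of length $\ell$ is at most $\ell/\theta+1$. Hence
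$$
\sum_{k:\,i_k=j}e_k\le\frac T\theta+1-\sum_{k\text{ long},\,i_k\ne j}(\nu_k-1)-Z_j .
$$

Sum over $j$, noting that each long step is counted $m-1$ times, and substitute into (15). Since $\sum_k\nu_k\le T/\theta$,
$$
N-(m+1)D\le\frac{mT}\theta+(m-1)\sum_k\nu_k+m+1\le(2m-1)\frac T\theta+m+1.\qquad\blacksquare
$$

### D. Proof of Theorem 3.1

Put $\Delta=y_N-y_0$ and apply Lemma 5.1 with $D=\lceil\max\{-\Delta,0\}\rceil$.

In cases a) and b), we also have $N\le T/\tau_D+N_0+1$, with $\tau_D>\tau^*$. In cases c) and d), we have $N\ge T/\tau_D-N_0$, with $\tau_D<\tau^*$. In every case it follows that
$$
T+N\le K(D+1)
$$
for a constant $K>0$ that depends only on $m$, $\tau^*$, $\tau_D$ and $N_0$.

If $\Delta<0$, then $D\le1-\Delta$, so $\Delta\le2-(T+N)/K$.

If $\Delta\ge0$, then $T+N\le K$. By (6) and (7), $\Delta\le N$ in case (S) and $\Delta\le T/\theta_m$ in case (U). Hence $\Delta\le K':=K\max\{1,1/\theta_m\}$.

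In both situations $\Delta\le K'+2-(T+N)/K$. Therefore
$$
z(t)\le\beta\big(z(t_0),\,t-t_0+n^\sigma_{(t_0,t]}\big),\qquad
\beta(r,s)=L^{-1}\big(L(r)+K'+3-s/K\big),\quad\beta(0,s)=0 .
$$
The estimate is trivial if $z(t)=0$. The function $\beta$ belongs to $\mathcal{KL}$ and does not depend on $\sigma$, $t_0$ or the solution. The comparison principle completes the proof. $\blacksquare$

## VI. Conclusions

The mode-by-mode nonlinear criterion of [1] extends to average and reverse average dwell times, but only with a changed threshold. We determined the best threshold that its hypotheses can guarantee in four cases. For equal dwell times, the loss is a factor of at most two for stabilizing modes. For destabilizing modes it is exactly $m$ with time-invariant rates and $2m-1$ with time-varying rates.

Two questions are not settled here. We do not treat the boundary value $\tau_D=\tau^*$. For destabilizing time-varying rates with unequal $\theta_i$, Theorem 3.1 applies with $\theta=\theta_m$, but we do not claim that the resulting bound is optimal.
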